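\documentclass[12pt,letterpaper]{article}

\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[font={footnotesize}]{caption}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
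\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\adens}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{The cost of likelihood evaluation for general Vecchia models and noisy Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vecchia approximations for noisy spatial data benefit from conditioning on the latent process, but integrating that process out of the likelihood is expensive. We show that bounded signal-to-noise ratio changes the order of this cost. Consider a general Vecchia model for $n$ polynomially separated locations in $d\geq 2$ dimensions, with polylogarithmically many nearest neighbors, a latent graph of polylogarithmic depth (as produced by random ordering), and bounded average signal-to-noise ratio. With no further assumption on the covariance function, a randomized algorithm computes the log-likelihood to accuracy $\eps$ in $n+n^{\omega(d-1)/(d+2)}$ arithmetic operations, up to powers of $\log(n/\eps)$, where $\omega$ is the exponent of matrix multiplication. This is near-linear in two dimensions, and also in three if fast matrix multiplication is used. The same bound holds for the exact Gaussian-process likelihood under Mat\'ern covariances of any smoothness with a fixed nugget. The bound rests on a screening theorem for noisy data, whose exponent $(d-1)/(d+2)$ is sharp. For $d\geq5$, the $k$-cycle hypothesis rules out any worst-case exponent below $2(d-1)/(d+2)$ for these Vecchia models, and hence rules out near-linear cost.
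\end{abstract}

\section{Introduction \label{sec:intro}}

Spatial data are routinely modeled as a Gaussian process (GP) plus independent noise. For $n$ observations, the likelihood involves the determinant and the inverse of a dense $n\times n$ matrix, and standard evaluation takes $\order(n^3)$ time. A leading remedy is the approximation of \citet{Vecchia1988}, which orders the variables and lets each one depend on at most $m$ of its predecessors \citep[see also][]{Stein2004,Guinness2018}.

Noise complicates this approach. A few noisy neighbors do little to screen a variable from the remaining data, and so it is attractive to condition on the latent process, as in the nearest-neighbor GP of \citet{Datta2016}. The latent variables must then be integrated out. \citet{Katzfuss2021} studied this tradeoff in a general framework that allows both types of conditioning. They showed that latent conditioning is the most accurate choice for the joint distribution, but that their Cholesky algorithm for it costs $\order(n^{3-2/d})$ on a coordinate-ordered grid in $d$ dimensions. Their sparse general Vecchia (SGV) approximation restores linear cost by dropping latent edges until there is no fill-in. This leaves a basic question: Is the likelihood under latent conditioning inherently expensive, or only expensive for sparse elimination?

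Several approaches bear on this question. Nested dissection \citep{Lipton1979} factors matrices with separators of size $n^{(d-1)/d}$, at a classical cost of $n^{3/2}$ for $d=2$ and $n^2$ for $d=3$. Iterative methods \citep{Kundig2023} estimate the log-determinant by Monte Carlo, so that high accuracy is costly. \citet{Schafer2021a,Schafer2021b} prove near-linear bounds for noiseless observations at homogeneous locations when the covariance is the Green's function of an elliptic boundary-value problem. For noisy data they use an incomplete Cholesky factorization, supported by numerical evidence. Hierarchical solvers \citep{Ambikasaran2014,Minden2017} have linear cost under the assumption that the blocks created during elimination have low rank. Rank bounds for inverses are known for elliptic equations \citep{Bebendorf2003,Hauck2026}. However, a Vecchia model for a general covariance function comes with no elliptic equation, and the condition number of its covariance matrix is typically of order $n$.

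In this article, we use a statistical quantity in place of ellipticity, namely the average signal-to-noise ratio (SNR). We consider covariance matrices whose blocks between well-separated regions have low rank. We prove that, for bounded SNR, the data in a region influence predictions far from that region through only about $n^{\alpha}$ linear combinations, where
\begin{equation}
\label{eq:alpha}
\alpha=\frac{d-1}{d+2}.
\end{equation}
We then write the log-likelihood as a telescoping sum of Vecchia approximations, and evaluate each term from such linear combinations. In effect, separators of size $n^{(d-1)/d}$ are replaced by summaries of size $n^\alpha$. For polynomially separated locations and $d\leq3$, this gives near-linear cost (using fast matrix multiplication when $d=3$) for randomly ordered latent Vecchia models with bounded SNR, and for exact Mat\'ern likelihoods with a nugget. For $d\geq5$, we show that near-linear cost for latent Vecchia would contradict a standard hypothesis in complexity theory. The upper bounds count operations in exact arithmetic and contain large powers of logarithms. They settle what is possible asymptotically, and we make no claim about practical run times.

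The remainder of the article proceeds as follows. Section \ref{sec:setting} describes the model and defines the far-field rank. Section \ref{sec:existing} bounds this rank for existing models. Section \ref{sec:screening} contains the screening theorem, and Section \ref{sec:computation} contains the algorithm and its complexity. Lower bounds are given in Section \ref{sec:lower}, and conclusions in Section \ref{sec:conclusions}. Appendix \ref{app:notation} collects notation, and all proofs are in Appendix \ref{app:proofs}.

\section{General Vecchia models and far-field rank \label{sec:setting}}

\subsection{Noisy observations}

Fix $d\geq2$, and let $\bs_1,\ldots,\bs_n$ be distinct locations in $[0,1)^d$. We observe $\bz=\by+\be$, where $\by\sim\normal(\zero,\bK)$ and $\be\sim\normal(\zero,\tau^2\bI)$ are independent, $\bK$ is positive semidefinite, and $\tau>0$. Dividing the data by $\tau$, we take $\tau=1$ throughout. Then $\bz$ has covariance matrix $\Sig=\bK+\bI$ and a density that we denote by $f$. For a set $S$ of indices, define
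\[
w(S)=\tr\Sig_{SS},\qquad \kappa=n^{-1}\tr\Sig .
\]
Thus, $\kappa-1$ is the average SNR. It stays bounded when a fixed process with bounded variance is observed with fixed noise variance, both under infill and on growing domains (rescaled to the unit cube). Constants denoted by $C$ or implied by $\order(\cdot)$ depend only on $d$, unless stated otherwise.

\subsection{Review of the general Vecchia framework \label{sec:review}}

We use the framework of \citet{Katzfuss2021} with singleton blocks. The locations are ordered, and those with indices in a set $o$ are observed. Each $y_i$ is conditioned on earlier latent variables with indices $q_y(i)$ and on earlier observations with indices $q_z(i)$:
\[
\adens(\by,\bz_o)=\prod_{i=1}^n f(y_i\mid \by_{q_y(i)},\bz_{q_z(i)})\prod_{i\in o}f(z_i\mid y_i).
\]
Equivalently,
\begin{equation}
\label{eq:sem}
\by=\bA\by+\bA_z\bz_o+\bD^{1/2}\bxi,\qquad \bz_o=\by_o+\be_o,
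\end{equation}
where $\bA$ and $\bA_z$ hold the regression coefficients, the diagonal matrix $\bD$ holds the conditional variances, and $\bxi\sim\normal(\zero,\bI)$ is independent of $\be$. Latent Vecchia is the case $\bA_z=\zero$, and standard Vecchia is the case $\bA=\zero$.

We speak of \emph{$m$-nearest-neighbor (NN) conditioning} if $q_y(i)\cup q_z(i)$ is contained in the set of the $m$ predecessors closest to $\bs_i$. Ties are broken by a labeling that does not depend on the ordering. Given these sets, the coefficients in \eqref{eq:sem} cost $\order(nm^3)$ operations, and we regard them as the input. The \emph{latent graph} has an edge $j\to i$ for each $j\in q_y(i)$. It has \emph{depth at most} $\Delta\geq1$ if no directed path has more than $\Delta$ edges.

\subsection{Boxes and far-field rank}

A \emph{box} of level $j$ is a half-open dyadic cube of side $2^{-j}$ that contains at least one location. We identify a region with the set of indices of its locations. Let $J\geq1$ be a level at which every box contains exactly one location. We call the locations \emph{polynomially separated} if one can take $J=\order(\log n)$. No other regularity of the design will be needed.

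Two boxes of the same level are \emph{adjacent} if their closures meet. For a box $B$, let $B^*$ and $B^{**}$ be the concentric half-open cubes with three and five times its side. We say that $\bK$ has \emph{far-field rank at most} $r\geq1$ if
\begin{equation}
\label{eq:rank}
\rank \bK_{B,(B^*)^c}\leq r\qquad\text{for every box } B.
\end{equation}
This is the structure behind the fast multipole method \citep{Greengard1987} and hierarchical matrices \citep{Hackbusch2015}. We assume nothing about the ranks of blocks of $\Sig^{-1}$.

\section{Existing models as special cases \label{sec:existing}}

\subsection{General Vecchia with nearest-neighbor conditioning}

Every general Vecchia likelihood is the likelihood of a signal-plus-noise model after a triangular transformation of the data. The far-field rank of that model depends only on the graph.

\begin{prop}
\label{prop:vecchia}
In model \eqref{eq:sem}, put $\bM=(\bI-\bA)^{-1}$, $\widetilde\bK=\bM\bD\bM'$, and $\tilde\bz=\bz_o-(\bM\bA_z\bz_o)_o$. Then
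\[
\adens(\bz_o)=\normal(\tilde\bz\mid\zero,\widetilde\bK_{oo}+\bI).
\]
Under $m$-NN conditioning, $\tilde\bz$ and each product $\widetilde\bK\bv$ cost $\order(nm)$ operations. If, in addition, the latent graph has depth at most $\Delta$, then $\widetilde\bK$ has far-field rank $\order(m(\Delta^d+J))$.
\end{prop}

For a Vecchia model, we define
\begin{equation}
\label{eq:kappa}
\tilde\kappa=1+n^{-1}\tr\widetilde\bK_{oo},
\end{equation}
and bounded average SNR means that $\tilde\kappa$ is bounded. For latent Vecchia, $\widetilde\bK$ is the covariance matrix of the approximating process. Its diagonal can differ from that of the original GP, and so this is an assumption on the approximation. The first stage of our algorithm computes $\tilde\kappa$, at a cost that does not depend on $\tilde\kappa$.

\subsection{Random and layered orderings}

Split the locations into $L$ layers in any way, list the layers one after another, and order each layer uniformly at random. We call this a \emph{layered random ordering}. For $L=1$ it is the random ordering studied by \citet{Guinness2018}. Layers formed from successively finer nets, with $L=\order(J)$, give an approximate maximum-minimum-distance (maxmin) ordering.

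\begin{prop}
\label{prop:depth}
For any locations, a layered random ordering with $m$-NN conditioning gives a latent graph of depth at most $L\lceil e^2m(1+\log n)\rceil$, with probability at least $1-n^{-6}$.
\end{prop}

This is an instance of the known principle that randomized incremental constructions have shallow dependence graphs \citep{Blelloch2020}.

\subsection{Covariance functions that are smooth off the diagonal}

Suppose that a covariance function satisfies $K(\bs,\bs)\leq\sigma^2$ and
\begin{equation}
\label{eq:smooth}
|\partial_{\bs}^{a}K(\bs,\bs')|\leq\sigma^2\,a!\,\big(\gamma/\|\bs-\bs'\|\big)^{|a|}
\end{equation}
for all multi-indices $a$ and all $\bs\neq\bs'$ in the unit cube. The following approximation is standard \citep[cf.][]{Hackbusch2015}.

\begin{prop}
\label{prop:kernel}
Condition \eqref{eq:smooth} holds with $\gamma=3\sqrt d$ for every scale mixture of Gaussian covariance functions with variance $\sigma^2$. Under \eqref{eq:smooth}, for each $\eta\in(0,1/2]$ there is a matrix $\widetilde\bK$ with $\bK\preceq\widetilde\bK\preceq\bK+\eta\bI$ and far-field rank at most $r$, for some $r=\order(J\log^d(n(1+\sigma^2)/\eta))$. It can be constructed with $\order(nr^2)$ operations and evaluations of $K$, and applied to a vector with $\order(nr)$ operations. The constants depend on $d$ and $\gamma$.
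\end{prop}

These scale mixtures are the continuous isotropic covariance functions that are valid in every dimension \citep{Schoenberg1938}. They include the Mat\'ern, powered exponential, and generalized Cauchy families, and the constants do not depend on the range or smoothness.

\section{Screening in the presence of noise \label{sec:screening}}

Let $B\subset S\subset B^*$, and consider predicting all observations outside $B^*$ from $\bz_S$. The kriging weights are the columns of $\Sig_{SS}^{-1}\Sig_{S,(B^*)^c}$. Classical screening says that the weights on $B$ are negligible. This fails in our generality, but those weights lie close to a subspace of small dimension.

\begin{theorem}
\label{thm:screening}
Let $\bK$ be positive semidefinite with far-field rank at most $r$. Let $B$ be a box, $B\subset S\subset B^*$, and $\eps\in(0,1/2]$. Then the submatrix of $\Sig_{SS}^{-1}\Sig_{S,(B^*)^c}$ formed by the rows in $B$ has at most
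\[
\rho(B,\eps)=\Big\lceil C\,r\,\big(\sqrt J\,\log(\kappa n/\eps)\big)^{d-1}\,w(B^*)^{\alpha}\Big\rceil
\]
singular values larger than $\eps$, where $\alpha$ is given in \eqref{eq:alpha}.
\end{theorem}

The exponent can be understood as follows. Divide the domain into $T^d$ cells with $t=n/T^d$ observations each. A surface is crossed by about $T^{d-1}$ components of the signal at the scale of the cells or coarser. Finer components have SNR of order at most $t$, and the dependence that they carry dies out over about $\sqrt t$ cells. This distance fits inside the domain if $T\approx\sqrt t$, which gives $T^{d-1}\approx n^\alpha$.

The difficulty is that dependence can pass back and forth between coarse and fine components. To control this, we follow the conditional variances of linear combinations of the data through a sequence of nested cubes. We condition on both the latent and the observed variables outside each cube, which makes the noise in every shell contribute separately. Each shell shrinks these variances in all but about $T^{d-1}$ directions. The exceptional directions change from shell to shell, and so we track a determinant, which avoids adding up their dimensions. Energy decay through nested regions goes back to work on Saint-Venant's principle \citep{Toupin1965}, and Gram determinants on nested balls were used by \citet{Li1997} to count harmonic functions. For uniformly elliptic equations, the power $d-1$ of $\log(1/\eps)$ was obtained by \citet{Hauck2026}.

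The exponent $\alpha$ is best possible.

\begin{prop}
\label{prop:sharp}
For infinitely many $n$, there are polynomially separated locations, a matrix $\bK$ with $r=1$ and $\kappa\leq3$, and a box $B$, such that the submatrix in Theorem \ref{thm:screening} for $S=B^*$ has at least $4^{1-d}n^\alpha$ singular values larger than $1/2$.
\end{prop}

\section{Inference and computations \label{sec:computation}}

By Proposition \ref{prop:sharp}, the relevant ranks can grow polynomially. Storing a basis for them explicitly would already take $n^{1+\alpha}$ memory. We therefore work with nested summaries, computing those of each level from the summaries of the level below.

\subsection{A telescoping sum of Vecchia approximations}

Order the boxes of each level so that children inherit the order of their parents. Call two boxes of the same level \emph{interacting} if they are not adjacent but their parents are. For a box $B$, let $N(B)$ be the union of the earlier boxes adjacent to $B$, and let $F(B)$ be the union of the earlier boxes interacting with $B$. The standard block Vecchia approximation at level $j$ is
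\[
f_j(\bz)=\prod_{B\text{ of level }j}f(\bz_B\mid\bz_{N(B)}).
\]
We have $f_0=f$. Expanding each factor of $f_{j-1}$ over the children of its box gives $f_{j-1}(\bz)=\prod_B f(\bz_B\mid\bz_{N(B)\cup F(B)})$, with the product again over level $j$. Hence, the following identity is exact:
\begin{equation}
\label{eq:telescope}
\log f(\bz)=\log f_J(\bz)+\sum_{j=1}^J\ \sum_{B\text{ of level }j}\log\frac{f(\bz_B\mid\bz_{N(B)},\bz_{F(B)})}{f(\bz_B\mid\bz_{N(B)})}.
\end{equation}
The first term has conditioning sets of bounded size. Every other term measures conditional dependence between separated regions, which is the subject of Theorem \ref{thm:screening}.

\subsection{Conditioning on summaries}

For a subspace $V\subset\R^n$, let $\bz[V]$ be the vector of inner products of $\bz$ with an orthonormal basis of $V$. For each box $B$ of level $j$, we construct two subspaces $\Phi^j_B\subset X^j_B$ of vectors supported on $B$. Roughly, $\bz[\Phi^j_B]$ contains what $\bz_B$ contributes to predicting distant observations, and $\bz[X^j_B]$ contains what it contributes to predicting the $\Phi$-summaries of any box. For a union $S$ of boxes, $\Phi^j_S$ and $X^j_S$ denote the direct sums. We replace \eqref{eq:telescope} by
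\begin{equation}
\label{eq:approx}
\tilde\ell(\bz)=\log f_J(\bz)+\sum_{j=1}^J\ \sum_{B\text{ of level }j}\log\frac{f\big(\bz[\Phi^j_{F(B)}]\,\big|\,\bz[X^j_{N(B)\cup B}]\big)}{f\big(\bz[\Phi^j_{F(B)}]\,\big|\,\bz[X^j_{N(B)}]\big)}.
\end{equation}
Two families of subspaces suffice to close the recursion over levels. Their dimensions are governed by Theorem \ref{thm:screening} applied to the original matrix $\Sig$, and so ranks do not compound from level to level.

Conditioning on linear combinations of noisy data was proposed by \citet{Arora2026} for prediction over a region, given a fast solver for $\Sig$. Nested bases are standard for hierarchical matrices \citep{Hackbusch2015}, and the spaces $\Phi^j_B$ are analogous to the local approximation spaces of \citet{Babuska2011}.

\subsection{Computational complexity}

We count exact operations on real numbers, including comparisons, square roots, logarithms, and standard normal draws. Let $\omega\in(2,3]$ be such that $k\times k$ matrices can be multiplied in $\order(k^\omega)$ operations; constants may now also depend on $\omega$. Inverses, determinants, Cholesky factors, and bases of column spaces then have the same cost \citep[see][Ch.~16]{Burgisser1997}. Classical algorithms have $\omega=3$, and one may take $\omega=2.38$ \citep{Coppersmith1990}.

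\begin{theorem}
\label{thm:main}
Let $\bK$ be positive semidefinite with far-field rank at most a given $r$. Let $\eps\in(0,1/2]$, and put $\LL=r+J+\log(\kappa n/\eps)$. There is a randomized algorithm that uses $\order(rJ)$ products of $\bK$ with a vector and
\begin{equation}
\label{eq:cost}
\order\big(\LL^{C}\,\kappa^{\alpha\omega}\,n^{\max(1,\alpha\omega)}\big)
\end{equation}
further operations to construct the function \eqref{eq:approx}, which has the form $\tilde\ell(\bz)=-(\tilde c+\bz'\widetilde\bG\bz)/2$ with $\widetilde\bG$ symmetric. With probability at least $1-\eps$,
\[
|\tilde\ell(\bz)-\log f(\bz)|\leq\eps\,(1+\|\bz\|^2)\qquad\text{for all }\bz\in\R^n .
\]
The constant $\tilde c$, the diagonal of $\widetilde\bG$, and any product $\widetilde\bG\bz$ can be computed within the bound \eqref{eq:cost}.
\end{theorem}

In particular, $|\tilde c-\log\det(2\pi\Sig)|\leq2\eps$ and $\|\widetilde\bG-\Sig^{-1}\|\leq2\eps$. Because $\E(\by\mid\bz)=\bz-\Sig^{-1}\bz$ and $\var(\by\mid\bz)=\bI-\Sig^{-1}$, we also obtain all $n$ posterior means and variances. For given data, an absolute error of $\eps$ results from replacing $\eps$ by $\eps/(1+\|\bz\|^2)$, which changes only the logarithm in $\LL$.

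\begin{cor}
\label{cor:main}
The following hold with probability at least $1-\eps$.
\begin{enumerate}
\item For a general Vecchia model with $m$-NN conditioning, latent depth at most $\Delta$, and any covariance function, $\log\adens(\bz_o)$ can be computed to within $\eps(1+\|\tilde\bz\|^2)$ in $\tilde\kappa^{\alpha\omega}n^{\max(1,\alpha\omega)}$ operations, times a polynomial in $m$, $\Delta$, $J$, and $\log(\tilde\kappa n/\eps)$.
\item For a GP satisfying \eqref{eq:smooth} with fixed $\gamma$, the exact log-likelihood $\log f(\bz)$ can be computed to within $\eps(1+\|\bz\|^2)$ in $(1+\sigma^2)^{\alpha\omega}n^{\max(1,\alpha\omega)}$ operations and evaluations of $K$, times a polynomial in $J$ and $\log(n(1+\sigma^2)/\eps)$.
\end{enumerate}
\end{cor}

By Proposition \ref{prop:depth}, part 1 covers the randomly ordered nearest-neighbor GP with $\Delta=\order(m\log n)$. Table \ref{tab:exponents} lists the resulting exponents.

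\begin{table}[ht]
\centering\small
\begin{tabular}{l|cccc}
 & $d=2$ & $d=3$ & $d=4$ & $d=5$\\
\hline
Reverse Cholesky on a grid \citep{Katzfuss2021} & $2$ & $7/3$ & $5/2$ & $13/5$\\
Nested dissection on a grid, $\omega=3$ & $3/2$ & $2$ & $9/4$ & $12/5$\\
Nested dissection on a grid, $\omega=2.38$ & $1.19$ & $1.59$ & $1.79$ & $1.91$\\
Corollary \ref{cor:main}, $\omega=3$ & $1$ & $6/5$ & $3/2$ & $12/7$\\
Corollary \ref{cor:main}, $\omega=2.38$ & $1$ & $1$ & $1.19$ & $1.36$\\
Lower bound (trivial for $d\leq4$, conditional for $d=5$) & $1$ & $1$ & $1$ & $8/7$
\end{tabular}
\caption{Exponents of $n$ in the cost of the latent Vecchia likelihood, with decimals rounded up. The first three rows refer to exact factorization under coordinate ordering, for any SNR. The last three refer to accuracy $\eps$ for bounded $\tilde\kappa$ and polylogarithmic $m$, $\Delta$, and $J$, ignoring powers of $\log(n/\eps)$.}
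\label{tab:exponents}
\end{table}

\section{Dimension and ordering \label{sec:lower}}

\subsection{Five or more dimensions}

The \emph{$k$-cycle hypothesis} \citep[see][]{Ancona2019} asserts that for every $\delta>0$ there is a $k$ such that no randomized algorithm decides, in time $\order(N^{2-\delta})$, whether a directed graph with $N$ edges has a cycle of length $k$. In this section, a model is given by its ordered locations, its nonzero coefficients, and its conditional variances.

\begin{theorem}
\label{thm:lower}
Let $d\geq5$ and $\beta<2\alpha$. Suppose that an algorithm computes $\log\adens(\zero)$ to within $\eps$, with probability at least $2/3$, for every latent Vecchia model with $m$-NN conditioning and $\tilde\kappa\leq6$. Suppose that its run time is at most $n^\beta$ times a polynomial in $m$, $\Delta$, $J$, $\log(n/\eps)$, and the number of bits per input number. Then the $k$-cycle hypothesis is false.
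\end{theorem}

Because $2\alpha>1$ exactly when $d\geq5$, the hypothesis excludes near-linear cost in these dimensions. If matrices can be multiplied in time $k^{2+o(1)}$, the upper and lower exponents agree in every dimension and equal $\max(1,2\alpha)$. The hard instances use specially constructed covariances, and the theorem says nothing about the Mat\'ern family.

\subsection{Coordinate ordering}

The assumption on the depth matters even in the plane.

\begin{prop}
\label{prop:coord}
For every graph on $k$ vertices, with $k$ large enough, one can write down in $\order(k^2)$ operations a latent Vecchia model on a fully observed, coordinate-ordered $2k\times k$ grid, with $6$-NN conditioning and $\tilde\kappa\leq2$, such that the value of $\log\adens(\zero)$ to within $k^{-16}$ determines the number of triangles in the graph.
\end{prop}

Thus, an analogue of Corollary \ref{cor:main} for coordinate ordering in $d=2$ would count triangles in $k^{2+o(1)}$ operations. The best known bound for that problem is the cost of matrix multiplication. Triangle detection was previously reduced to determinants of general matrices by \citet{Musco2018}.

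\section{Conclusions and guidelines \label{sec:conclusions}}

Fill-in does not make latent conditioning inherently expensive in two or three dimensions. For polynomially separated locations, bounded average SNR, few neighbors, and a shallow latent graph, the general Vecchia likelihood can be evaluated to high accuracy at near-linear arithmetic cost, with fast matrix multiplication used for $d=3$. The same is true for exact likelihoods under common isotropic covariance functions with a nugget.

For the design of approximations, this suggests limiting the depth of the latent graph as an alternative to the SGV rule of avoiding fill-in. Layered random orderings achieve small depth with fully latent conditioning. For a deterministic ordering of fully observed locations, such as exact maxmin, one can cut the ordering into $L$ consecutive layers and condition on latent variables only from earlier layers, which gives $\Delta\leq L$.

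Several questions remain. We have not studied rounding errors or tried to reduce the logarithmic factors. Part 1 of Corollary \ref{cor:main} concerns the cost of a Vecchia likelihood, and it bounds neither $\tilde\kappa$ nor the distance to the original GP. Finally, we do not know whether near-linear cost is possible for $d=4$, or for $d=3$ with classical matrix multiplication.

\appendix

\section{Notation \label{app:notation}}

For an index set $S$, $\R^S$ is the subspace of vectors supported on $S$, and $\bu_S$ is the restriction of $\bu$, padded with zeros when convenient. Unmarked norms and distances are Euclidean, and matrix norms are operator norms. Put $\Lambda=\kappa n=\tr\Sig$, so that $\bI\preceq\Sig\preceq\Lambda\bI$.

For a subspace $V$ with basis matrix $\bV$, let $\bG_V=\bV(\bV'\Sig\bV)^{-1}\bV'$ and $\bPi_V=\bG_V\Sig$. We abbreviate these to $\bG_S$ and $\bPi_S$ for $V=\R^S$. The matrix $\bPi_V$ is the orthogonal projection onto $V$ for the inner product $\bu'\Sig\bv$, and $\E(\bp'\bz\mid\bz[V])=(\bPi_V\bp)'\bz$. We have $\|\bG_V\|\leq1$, $\|\bPi_V\|\leq\sqrt\Lambda$, and
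\begin{equation}
\label{eq:cea}
\|\bu-\bPi_V\bu\|\leq\|\bu-\bPi_V\bu\|_{\Sig}\leq\sqrt\Lambda\,\dist(\bu,V).
\end{equation}
If $V'\subset V$, then $\bPi_{V'}\bPi_V=\bPi_{V'}$ and $\bPi_{V'}\bG_V=\bG_{V'}$.

\section{Proofs \label{app:proofs}}

\begin{proof}[Proof of Proposition \ref{prop:vecchia}]
Solving \eqref{eq:sem} for $\by$ gives $\tilde\bz=(\bM\bD^{1/2}\bxi)_o+\be_o$. The map $\bz_o\mapsto\tilde\bz$ is unit lower triangular, which proves the formula for the density. The operation counts are those of sparse triangular solves.

Fix a box $B$ of side $h$. Call a latent edge long if its length exceeds $\delta=h/(2\Delta)$, and short otherwise. Split $\bA=\bA_s+\bA_l$ into short and long edges, and put $\bM_s=(\bI-\bA_s)^{-1}=\sum_{k\leq\Delta}\bA_s^k$ and $\bK_s=\bM_s\bD\bM_s'$. Entries of $\bM_s$ and $\bK_s$ vanish between locations more than $h$ apart, and so their rows in $B$ are supported on $B^*$. From $\bM=\bM_s+\bM_s\bA_l\bM=\bM_s+\bM\bA_l\bM_s$, we obtain
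\[
\widetilde\bK=\bK_s+\bK_s\bA_l'\bM'+\bM_s\bA_l\widetilde\bK .
\]
The first term vanishes on $B\times(B^*)^c$. In the rows $B$, the other two involve only the rows of $\bA_l'$ and $\bA_l$ in $B^*$. Hence, the far-field block has rank at most $2|U|$, where $U$ is the set of heads of long edges with an endpoint in $B^*$.

Let $\varrho_i$ be the length of the longest latent edge into $i$. A region of diameter less than $x$ contains at most $m$ locations with $\varrho_i\geq x$. Otherwise, the last of them would have $m$ predecessors strictly closer than one of its parents. Every $i\in U$ has $\varrho_i\geq\max\{\delta,\dist(\bs_i,B^*)\}$. We can cover $B^{**}$ by $\order(\Delta^d)$ regions of diameter less than $\delta$. The rest of the domain lies in $\order(J)$ sets $\{2^kh\leq\dist(\cdot,B^*)<2^{k+1}h\}$ with $k\geq0$, each covered by $\order(1)$ regions of diameter less than $2^kh$. (Boxes of level above $J$ are singletons and need not be considered.) Thus, $|U|=\order(m(\Delta^d+J))$.
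\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depth}]
Number the positions within a layer from $1$. A path with $k$ edges inside the layer, read backward, is described by positions $p_0>\cdots>p_k$ and ranks $a_1,\ldots,a_k\leq m$, such that the location at $p_l$ is the $a_l$th nearest predecessor of the location at $p_{l-1}$. Reveal the ordering from the last position to the first. The locations at positions $\geq p_{l-1}$ determine that predecessor, and its conditional probability of being at position $p_l$ is at most $1/(p_{l-1}-1)\leq1/p_l$. Hence, the expected number of such paths over all layers is at most
\[
n\,m^k\sum_{n\geq p_1>\cdots>p_k\geq1}\frac1{p_1\cdots p_k}\leq n\,\frac{(m(1+\log n))^k}{k!}.
\]
For $k=\lceil e^2m(1+\log n)\rceil$, this is at most $ne^{-k}\leq n^{-6}$. If there is no such path, every directed path has at most $k$ vertices in each layer.
\end{proof}

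\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Let $K=\int e^{-\lambda\|\bx\|^2}\mu(d\lambda)$ with $\bx=\bs-\bs'$. For complex $\bm\zeta$ with $\|\bm\zeta\|\leq\|\bx\|/3$, the real part of $\sum_i(x_i+\zeta_i)^2$ is at least $\|\bx\|^2/3$. Thus, $K$ extends holomorphically to the polydisc of radius $\|\bx\|/(3\sqrt d)$ about $\bx$, with modulus at most $\sigma^2$. Cauchy's estimates give \eqref{eq:smooth}.

Every pair of locations lies either in adjacent boxes of level $J$ or in exactly one pair of interacting boxes. Keep the entries of the first kind. For interacting boxes $B,B'$ of side $h$, with $B$ the earlier one, cut $B$ into $\order(1)$ subcubes of $\ell_1$-diameter at most $h/(2\gamma)$. For $\bs'\in B'$, the Taylor polynomial of $K(\cdot,\bs')$ of degree $p-1$ has error at most $\sigma^22^{-p}$ on each subcube. Interpolation on a tensor grid of $p^d$ Chebyshev nodes has Lebesgue constant at most $p^d$, and therefore error at most $2p^d\sigma^22^{-p}$. This gives a factored approximation of $\bK_{BB'}$ of rank $\order(p^d)$, and we use its transpose for $\bK_{B'B}$. With $p=\order(\log(n(1+\sigma^2)/\eta))$, the resulting symmetric matrix is within $\eta/2$ of $\bK$ in norm. Add $(\eta/2)\bI$ to obtain $\widetilde\bK$. Each far-field block meets $\order(J)$ interacting blocks, and so does each row. The rank bound and operation counts follow.
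\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screening}]
Let
\[
\mathcal H=\{\bu\in\R^n:\ \bu_{B^*\setminus S}=\zero,\ (\Sig\bu)_S=\zero\}.
\]
We bound the number of singular values above $\eps$ of the map $\bu\mapsto\bu_B$ on $\mathcal H$. This suffices, after replacing $\eps$ by $\eps/\sqrt\Lambda$ and adjusting $C$. Indeed, for $\bv$ supported outside $B^*$, the vector $\bu=\bPi_S\bv-\bv$ lies in $\mathcal H$, it has norm at most $\sqrt\Lambda\|\bv\|$, and $\bu_B$ is the image of $\bv$ under the submatrix in the theorem.

\emph{Step 1: Shells.} Put $w=w(B^*)\geq1$, $t=w^{2/(d+2)}$, and $t_1=3^d(J+1)t$. Let $T$ be the smallest power of two with
\[
T\geq4\sqrt{t_1}\,\log(\Lambda/\eps).
\]
Let $h$ be the side of $B$, put $g=h/(4T)$, and let $B[x]$ be the half-open cube obtained by moving each face of $B$ outward by $x$. Define $I_k=B[2kg]$ for $k=0,\ldots,2T$, so that $I_0=B$ and $I_{2T}=B^*$. At least $T$ of the $2T$ disjoint shells $Z_k=I_k\setminus I_{k-1}$ satisfy $w(Z_k)\leq w/T$. Call these shells good.

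\emph{Step 2: The covariance across a good shell.} Fix a good shell $Z=Z_k$, and let $M=B[(2k-1)g]$. We claim that
\begin{equation}
\label{eq:cut}
\bK_{M,M^c}=\bL+\bN,\qquad\rank\bL\leq c,\qquad\|\bN\|\leq t_1,
\end{equation}
where $\bN$ is supported on $Z\times Z$ and $c=\lceil CrT^{d-1}\rceil$. We assign each entry $(i,i')\in M\times M^c$ to $\bL$ or to $\bN$.

First, suppose that the boxes of side $g$ containing $i$ and $i'$ are not adjacent. Put the entry in $\bL$, and charge it to the largest box $A\ni i$ of side at most $h$ with $i'\notin A^*$. The entries charged to $A$ form a submatrix of $\bK_{A,(A^*)^c}$, and so they contribute rank at most $r$. At most $3^d$ boxes of side $h$ are charged. A charged box of side $h'$, with $g\leq h'<h$, is within distance $\order(h')$ of the boundary of $M$, and so there are $\order((h/h')^{d-1})$ of these. As $d\geq2$, the total contribution is $\order(rT^{d-1})$.

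The remaining entries form blocks $A\times A'$, where $A\subset M$ and $A'\subset M^c$ are adjacent boxes of side $g$. Both lie in $Z$. Treat such a block recursively:
\begin{itemize}
\item If $w(A)\leq t$ and $w(A')\leq t$, put it in $\bN$. Otherwise, call it heavy.
\item If it is heavy and consists of one entry, put it in $\bL$.
\item If it is heavy and has more entries, split it into pairs of children. Put the non-adjacent pairs in $\bL$, and treat the adjacent pairs in the same way.
\end{itemize}
At most $J+1$ levels occur. Each level has at most $2\cdot3^dw(Z)/t$ heavy blocks, and each heavy block adds at most $4^dr$ to the rank of $\bL$. The total is $\order(rJw/(tT))=\order(rJt^{d/2}/T)=\order(rT^{d-1})$, because $Jt\leq T^2$. By positive semidefiniteness, a block in $\bN$ has norm at most $(\tr\bK_{AA}\tr\bK_{A'A'})^{1/2}\leq t$. At each level, a box occurs in at most $3^d$ such blocks, and so that level contributes at most $3^dt$ to $\|\bN\|$. This proves \eqref{eq:cut}.

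\emph{Step 3: Growth of conditional variances.} Write $Y(\bu)=\bu'\by$, an element of the Hilbert space spanned by $y_1,\ldots,y_n$ with the covariance as inner product. Let $P_k$ project onto the orthogonal complement of $\{y_i:i\notin I_k\}$. These projections increase with $k$. Define the quadratic forms
\[
\mathcal E_k(\bu)=\var(\bu'\bz\mid y_i,z_i:i\notin I_k)=\|\bu_{I_k}\|^2+\|P_kY(\bu)\|^2 .
\]
They satisfy $\|\bu_B\|^2\leq\mathcal E_0(\bu)\leq\cdots\leq\mathcal E_{2T}(\bu)\leq\Lambda\|\bu\|^2$, and
\begin{equation}
\label{eq:increment}
\mathcal E_k(\bu)-\mathcal E_{k-1}(\bu)=\|\bu_{Z_k}\|^2+\|(P_k-P_{k-1})Y(\bu)\|^2 .
\end{equation}

Consider the good shell from Step 2. Let $\bu\in\mathcal H$, put $\ba=\bu_M$ and $\bb=\bu-\ba$, and assume that $\ba'\bL=\zero$. This imposes at most $c$ linear constraints. Because $u_i(\Sig\bu)_i=0$ for all $i\in B^*$, we have $\ba'\Sig\bu=0$. Therefore,
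\begin{equation}
\label{eq:cacc}
\|Y(\ba)\|^2\leq\ba'\Sig\ba=-\ba'\bK\bb=-\ba'\bN\bb\leq t_1\|\bu_Z\|^2 .
\end{equation}
Further, $Y(\ba)$ is uncorrelated with $y_i$ for $i\notin I_k$, since $\bN$ has no nonzero column there. Hence, $P_kY(\ba)=Y(\ba)$. Also, $P_{k-1}Y(\ba)=P_{k-1}Y(\bu)$, since $\bb$ is supported outside $I_{k-1}$. It follows that
\begin{align*}
0=\ba'\Sig\bu&=\|\ba\|^2+\langle Y(\ba),P_kY(\bu)\rangle\\
&=\|\ba\|^2+\|P_{k-1}Y(\bu)\|^2+\langle Y(\ba),(P_k-P_{k-1})Y(\bu)\rangle .
\end{align*}
The first two terms in the last line sum to at least $\mathcal E_{k-1}(\bu)$. By \eqref{eq:cacc} and \eqref{eq:increment},
\[
\mathcal E_{k-1}(\bu)\leq\sqrt{t_1}\,\|\bu_Z\|\,\|(P_k-P_{k-1})Y(\bu)\|\leq\tfrac12\sqrt{t_1}\,\big(\mathcal E_k(\bu)-\mathcal E_{k-1}(\bu)\big).
\]
As $t_1\geq4$, we have $1+2/\sqrt{t_1}\geq e^{1/\sqrt{t_1}}$. Thus, for each good shell,
\begin{equation}
\label{eq:growth}
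\mathcal E_k\geq e^{1/\sqrt{t_1}}\,\mathcal E_{k-1}\quad\text{on a subspace of $\mathcal H$ of codimension at most $c$.}
\end{equation}

\emph{Step 4: Determinants.} Suppose that $V\subset\mathcal H$ has dimension $2c$ and that $\|\bu_B\|>\eps\|\bu\|$ for all nonzero $\bu\in V$. Let $D_k$ be the determinant of $\mathcal E_k$ in an orthonormal basis of $V$. Then $D_0>\eps^{4c}$ and $D_{2T}\leq\Lambda^{2c}$. On $V$, all eigenvalues of $\mathcal E_k$ relative to $\mathcal E_{k-1}$ are at least one. For a good shell, \eqref{eq:growth} and the Courant--Fischer theorem show that at least $c$ of them are at least $e^{1/\sqrt{t_1}}$. Hence,
\[
(\Lambda/\eps^2)^{2c}>D_{2T}/D_0\geq e^{cT/\sqrt{t_1}}\geq(\Lambda/\eps)^{4c},
\]
which is impossible for $\Lambda\geq1$. So fewer than $2c$ singular values exceed $\eps$. Finally, $T=\order(\sqrt J\log(\Lambda/\eps)\,w^{1/(d+2)})$ gives the stated bound.
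\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $T\geq4$ be a power of two. Divide the unit cube into $T^d$ cells, and place $t=T^2$ polynomially separated locations in each, so that $n=T^{d+2}$. Let $\bL$ be the Laplacian of the graph that joins consecutive cells in the first coordinate direction. Let $K_{ii'}$ be the entry of $\bL$ for the cells of $i$ and $i'$. Then $\bK\succeq\zero$ and $\kappa\leq3$. The far-field block of a box is zero if its side is at least $1/T$, and has identical rows otherwise. Thus, $r=1$.

Take $B=[1/4,1/2)^d$, so that $B^*=[0,3/4)^d$. Define $\mu>0$ by $2(\cosh\mu-1)=1/t$, which implies $\mu\leq1/T$. Consider one of the $(T/4)^{d-1}$ rows of cells passing through $B$. Let $\bu$ equal $\cosh(\mu(l-1/2))$ on its $l$th cell for $l\leq3T/4+1$, and zero elsewhere. On vectors that are constant on cells, $\Sig$ acts as $\bI+t\bL$, and so $(\Sig\bu)_{B^*}=\zero$. The submatrix in the theorem therefore maps $\bu_{(B^*)^c}$ to $-\bu_B$. We have $\|\bu_B\|^2\geq t$ and $\|\bu_{(B^*)^c}\|^2\leq t\cosh^21<4t$. Different rows have disjoint supports, and $(T/4)^{d-1}=4^{1-d}n^\alpha$.
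\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $H=\Lambda(J+1)/\eps\geq4$, and write $x\lesssim y$ if $x\leq H^Cy$. Note that $n\leq\Lambda\leq H$. We use tolerances $\eps_j=H^{C_0(J-j)}\eta$ with $\eta=H^{-C_1J}$. None of the exponents hidden in $\lesssim$ will depend on $C_0$ or $C_1$. We choose $C_0$ large enough for Steps 4 and 5, and then $C_1$ large enough for Step 6.

\emph{Step 1: Recovering $\bK$.} We use peeling \citep{Lin2011}. Suppose that all interacting blocks of levels less than $j$ are known in factored form. After subtracting them, the remainder of $\bK$ is supported on pairs of level-$j$ boxes whose integer coordinates differ by at most $3$. Give each box $B$ an independent $|B|\times r$ standard normal matrix $\Gam_B$, and color the boxes by their coordinates modulo $7$. Using $r$ products per color, we obtain $\bK_{BB'}\Gam_{B'}$ for all interacting pairs of level $j$. As $\rank\bK_{BB'}\leq r$, almost surely
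\[
\bK_{BB'}=(\bK_{BB'}\Gam_{B'})(\Gam_B'\bK_{BB'}\Gam_{B'})^+(\bK_{B'B}\Gam_B)' .
\]
After level $J$, another $3^d$ products give the entries for adjacent boxes of level $J$, including the diagonal.

We now know all weights $w(B)$. We also have a rank-$r$ factorization of $\bK_{BB'}$ for any two non-adjacent boxes of the same level, because this is part of one interacting block. Let $R_B\subset\R^B$ be the column space of $\bK_{B,(B^*)^c}$. It has dimension at most $r$, and we compute an orthonormal basis from its $\order(rJ)$ known spanning vectors. If $B$ is a child of $P$, the restriction of $R_P$ to $B$ lies in $R_B$. Apart from the products, this step costs $\order(\LL^Cn)$ operations.

\emph{Step 2: The required properties.} Call $\bu\in\R^n$ \emph{quiet at} a box $B$ of level $j$ if each level-$j$ box $A\subset B^*$ satisfies
\[
\bu_A=\zero\qquad\text{or}\qquad(\Sig\bu)_A\in R_A .
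\]
A vector that is quiet at a box is quiet at its children. We construct $\Phi^j_B\subset X^j_B\subset\R^B$ with the following properties:
\begin{description}
\item[(A$_j$)] If $\bu$ is quiet at a level-$j$ box $B$, then $\dist(\bu_B,\Phi^j_B)\leq\eps_j\|\bu\|$.
\item[(B$_j$)] If $S$ is a union of level-$j$ boxes and $\bv\in\bigoplus_B\Phi^j_B$, then $\dist(\bPi_S\bv,X^j_S)\leq\eps_j\|\bv\|$.
\end{description}
At level $J$, both hold for $\Phi^J_B=X^J_B=\R^B$. Assume that they hold at level $j+1$, and write $\Phi^+$ and $X^+$ for the spaces of that level.

\emph{Step 3: Construction at level $j$.} Let $P$ be a box of level $j$, and let $O=P^{**}\setminus P^*$. A \emph{patch} of $P$ is a union $S$ of level-$j$ boxes with $P\subset S\subset P^*$. There are fewer than $2^{3^d}$ patches. For each patch, let $R_S$ be the direct sum of $R_A$ over the level-$j$ boxes $A\subset S$. Define two linear maps on $\Phi^+_O\oplus R_S$:
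\begin{align*}
\bM_S(\bv,\bg)&=(\bPi_S\bv+\bG_S\bg)_P,\\
\widetilde\bM_S(\bv,\bg)&=\text{the Euclidean projection of }\bG_{X^+_S}(\Sig\bv+\bg)\text{ onto }\Phi^+_P .
\end{align*}
Only $\widetilde\bM_S$ is computed. We claim that $\|\bM_S-\widetilde\bM_S\|\lesssim\eps_{j+1}$. Let $\|\bv\|,\|\bg\|\leq1$ and $\bx=\bPi_S\bv+\bG_S\bg$. The vector $\bG_S\bg$ is quiet at every box of level $j$, and hence at every box of level $j+1$. Applying (A$_{j+1}$) to it and (B$_{j+1}$) to $\bPi_S\bv$ gives $\dist(\bx,X^+_S)\lesssim\eps_{j+1}$. As $\bPi_{X^+_S}\bx=\bG_{X^+_S}(\Sig\bv+\bg)$, inequality \eqref{eq:cea} shows that this vector is within $\lesssim\eps_{j+1}$ of $\bx$. Further, $\bx-\bv$ is quiet at $P$ and agrees with $\bx$ on $P$, so that $\dist(\bx_P,\Phi^+_P)\lesssim\eps_{j+1}$. This proves the claim.

Put $\rho_P=\rho(P,\eta)+3^dr$. On the subspace $\bg=\zero$, which has codimension at most $3^dr$, the map $\bM_S$ is a restriction of the matrix in Theorem \ref{thm:screening}. Its singular values thus satisfy $\sigma_{\rho_P+1}(\bM_S)\leq\eta$, and so $\sigma_{\rho_P+1}(\widetilde\bM_S)\lesssim\eps_{j+1}$.

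We now apply a randomized range finder \citep{Halko2011}. Represent $\widetilde\bM_S$ in orthonormal bases, with $k\leq n$ columns. If $k\leq\rho_P$, set $\Gam_S=\bI$. Otherwise, let $\Gam_S$ be a new $k\times\rho_P$ standard normal matrix. In that case, let $(\bV_1,\bV_2)$ be an orthogonal matrix of right singular vectors, with the leading $\rho_P$ in $\bV_1$, and put $\Gam_l=\bV_l'\Gam_S$ for $l=1,2$. Then
\[
\widetilde\bM_S-\widetilde\bM_S\Gam_S\Gam_1^{-1}\bV_1'=\widetilde\bM_S\bV_2\,(\bV_2'-\Gam_2\Gam_1^{-1}\bV_1').
\]
Markov's inequality gives $\Pr(\|\Gam_2\|>x)\leq n/x$. The reciprocal norm of each row of $\Gam_1^{-1}$ is distributed as $|\normal(0,1)|$, which gives $\Pr(\|\Gam_1^{-1}\|>x)\leq n^{3/2}/x$. There are $\order(nJ)$ patches in the whole algorithm. Hence, with probability at least $1-\eps$, all these norms are $\lesssim1$. We work on this event. Define
\[
\Phi^j_P=\sum_{S\text{ patch of }P}\operatorname{range}(\widetilde\bM_S\Gam_S)\ \subset\Phi^+_P .
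\]
Then $\dim\Phi^j_P=\order(\rho_P)$, and for every patch,
\begin{equation}
\label{eq:range}
\dist(\bM_S(\bv,\bg),\Phi^j_P)\lesssim\eps_{j+1}(\|\bv\|+\|\bg\|).
\end{equation}
After doing this for all boxes of level $j$, define
\[
X^j_P=\operatorname{span}\big\{(\bPi_{X^+_S}\bv)_P:\ \bv\in\Phi^j_{P^*},\ S\text{ a patch of }P\big\}\ \subset X^+_P .
\]
Taking $S=P$ shows that $\Phi^j_P\subset X^j_P$. Also, $\dim X^j_P=\order(\sum_{A\subset P^*}\rho_A)$, with the sum over level $j$.

\emph{Step 4: Proof of (A$_j$).} Let $\bu$ be quiet at $P$, with $\|\bu\|=1$. Let $S$ be the union of the level-$j$ boxes $A\subset P^*$ with $(\Sig\bu)_A\in R_A$, so that $\bu$ vanishes on $P^*\setminus S$. If $P\not\subset S$, then $\bu_P=\zero$. Otherwise, $S$ is a patch. Write $\bu=\bu_S+\bu_O+\bu_{(P^{**})^c}$. Because $A^*\subset P^{**}$ for each level-$j$ box $A\subset S$, the vector $\bg=(\Sig\bu-\Sig\bu_{(P^{**})^c})_S$ lies in $R_S$, and $\|\bg\|\leq\Lambda$. With $\bv_0=-\bu_O$, we have
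\[
\bu_S=\bPi_S\bv_0+\bG_S\bg .
\]
In view of \eqref{eq:range}, it remains to find $\bv\in\Phi^+_O$ with $\|\bv\|\lesssim1$ and $\|(\bPi_S(\bv_0-\bv))_P\|\lesssim\eps_{j+1}$.

Put $N=S\setminus P$, and let $\langle\ba,\bb\rangle_N=\ba'\Sig(\bI-\bPi_N)\bb$ be the conditional covariance of $\ba'\bz$ and $\bb'\bz$ given $\bz_N$. This form vanishes if either argument lies in $\R^N$, and $\|\ba\|^2\leq\langle\ba,\ba\rangle_N\leq\Lambda\|\ba\|^2$ for $\ba$ supported outside $N$. Let $\bv$ be the projection of $\bv_0$ onto $\Phi^+_O$ with respect to this form, and put $\bx=\bv_0-\bv$ and $\bp=(\bPi_S\bx)_P$. Then $\|\bv\|,\|\bx\|\leq\sqrt\Lambda$. Since $\bx-\bPi_S\bx$ is $\Sig$-orthogonal to $\R^S$,
\[
\|\bp\|^2\leq\langle\bp,\bp\rangle_N=\langle\bp,\bPi_S\bx\rangle_N=\langle\bp,\bx\rangle_N .
\]
Now let $\bq=\bPi_{N\cup O}\bp-\bp$. It is $\Sig$-orthogonal to $\R^{N\cup O}$, and so $\langle\bq,\bx\rangle_N=0$. In other words, $\langle\bp,\bx\rangle_N=\langle\bq_O,\bx\rangle_N$. Moreover, $\bq$ is quiet at every level-$(j+1)$ box $B\subset O$, because $B^*$ does not meet $P$. By (A$_{j+1}$), $\dist(\bq_O,\Phi^+_O)\lesssim\eps_{j+1}\|\bp\|$. As $\bx$ is orthogonal to $\Phi^+_O$ under $\langle\cdot,\cdot\rangle_N$, we obtain $\|\bp\|^2\lesssim\eps_{j+1}\|\bp\|$, as required.

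\emph{Step 5: Proof of (B$_j$).} Let $S_0$ be a union of level-$j$ boxes, and let $\bv\in\bigoplus_B\Phi^j_B$ with $\|\bv\|=1$. For a level-$j$ box $P\subset S_0$, put $S=S_0\cap P^*$, $\bv_1=\bv_{P^*}$, and $\bv_2=\bv-\bv_1$. The vector
\[
\bu=\bPi_{S_0}\bv-\bPi_S\bv_1-\bv_2
\]
vanishes on $P^*\setminus S$ and satisfies $(\Sig\bu)_S=\zero$. It is therefore quiet at $P$, and Step 4 gives $\dist(\bu_P,\Phi^j_P)\lesssim\eps_{j+1}$. The $\Phi$-spaces are nested, and so (B$_{j+1}$) and \eqref{eq:cea} give $\|\bPi_S\bv_1-\bPi_{X^+_S}\bv_1\|\lesssim\eps_{j+1}$. By definition, $(\bPi_{X^+_S}\bv_1)_P\in X^j_P$. Hence, $(\bPi_{S_0}\bv)_P=\bu_P+(\bPi_S\bv_1)_P$ is within $\lesssim\eps_{j+1}$ of $X^j_P$. Summing over the at most $n$ boxes $P$ completes the induction.

\emph{Step 6: The error in the likelihood.} We first record a perturbation bound. Let $V'\subset V$ be subspaces, and let $U$ be Euclidean-orthogonal to $V$. Suppose that $\dist(\bPi_V\bp,V')\leq\delta\|\bp\|$ for all $\bp\in U$, where $\delta\leq1$. Then
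\begin{equation}
\label{eq:perturb}
\big|\log f(\bz[U]\mid\bz[V])-\log f(\bz[U]\mid\bz[V'])\big|\lesssim\delta(1+\|\bz\|^2).
\end{equation}
Indeed, by \eqref{eq:cea}, the two conditional means differ by at most $\sqrt\Lambda\,\delta\|\bz\|$, and the two conditional covariance matrices differ by at most $\Lambda\delta^2$. Both covariance matrices lie between $\bI$ and $\Lambda\bI$, because $\|\bp-\bv\|_{\Sig}\geq\|\bp\|$ for $\bp\in U$ and $\bv\in V$. Both residual vectors have norm at most $\sqrt\Lambda\|\bz\|$. Inserting these bounds into the normal density gives \eqref{eq:perturb}.

Fix a box $B$ of level $j$, and write $N=N(B)$ and $F=F(B)$. For $\bp\in\R^B$, the vector $\bPi_{N\cup F}\bp-\bp$ is quiet at every level-$j$ box in $F$, as these are not adjacent to $B$. By (A$_j$), we may apply \eqref{eq:perturb} with $U=\R^B$, $V=\R^{N\cup F}$, $V'=\R^N\oplus\Phi^j_F$, and $\delta\lesssim\eps_j$. This replaces the term for $B$ in \eqref{eq:telescope} by
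\[
\log\frac{f(\bz_B\mid\bz_N,\bz[\Phi^j_F])}{f(\bz_B\mid\bz_N)}=\log\frac{f(\bz[\Phi^j_F]\mid\bz_{N\cup B})}{f(\bz[\Phi^j_F]\mid\bz_N)},
\]
where the equality is Bayes' rule. By (B$_j$), we may apply \eqref{eq:perturb} to the numerator and denominator on the right, with $U=\Phi^j_F$, $V=\R^S$, and $V'=X^j_S$, for $S=N\cup B$ and $S=N$. The result is the term for $B$ in \eqref{eq:approx}. There are at most $nJ$ terms, and so the total error is $\lesssim\eps_0(1+\|\bz\|^2)$. This is at most $\eps(1+\|\bz\|^2)$ for $C_1$ large enough.

\emph{Step 7: Cost.} We store an orthonormal basis of $X^j_P$ by its coordinates in $X^+_P$, and one of $\Phi^j_P$ by its coordinates in $X^j_P$. Let $w_P$ be the weight of the concentric cube with seven times the side of $P$. Since $\log(\Lambda/\eta)=\order(J\log H)$, every space used at $P$ in Step 3 has dimension at most some $k_P=\order(\LL^Cw_P^\alpha)$. The same holds for the spaces in the terms of \eqref{eq:approx} for the children of $P$.

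These computations need two kinds of input. The first is the coordinates in $X^+$ of the Euclidean projections of the bases of the spaces $R_A$. The second is the covariance of $\bz[X^+_B]$ and $\bz[X^+_{B'}]$, for level-$(j+1)$ boxes $B,B'\subset P^{**}$. If $B$ and $B'$ are adjacent, this covariance follows by a change of basis from those of their children, or from Step 1 at level $J$. If they are not adjacent, it follows from the coordinates of the rank-$r$ factors of $\bK_{BB'}$. So each box requires the coordinates of $\order(r)$ explicit vectors. These are obtained by passing the vectors up the subtree below that box, at a total cost of $\order(rJ\sum_Pk_P^2)$. All other work consists of $\order(1)$ dense matrix computations of size $\order(k_P)$ per box.

Each level has at most $n$ boxes, and $\sum_Pw_P\leq7^d\Lambda$ on each level. By H\"older's inequality if $\alpha\omega\leq1$, and by superadditivity otherwise,
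\[
\sum_Pk_P^\omega=\order\big(\LL^C\Lambda^{\alpha\omega}n^{\max(0,1-\alpha\omega)}\big).
\]
With $\Lambda=\kappa n$, this is \eqref{eq:cost}.

Finally, the level-$j$ terms in \eqref{eq:approx} add up to a constant plus a quadratic form in the vectors $\bz[X^j_B]$, with $\order(1)$ blocks per box. Hence, $\widetilde\bG\bz$ is obtained by one pass up and one pass down the tree. Only the diagonal blocks of these forms contribute to the diagonal of $\widetilde\bG$. Starting at the top, express the diagonal block of each box in the coordinates of its children, and add the diagonal sub-blocks to those of the children. At level $J$, this yields the diagonal of $\widetilde\bG$, at a cost of $\order(\sum_Pk_P^\omega)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For part 1, apply Theorem \ref{thm:main} to $\widetilde\bK_{oo}$ and $\tilde\bz$ from Proposition \ref{prop:vecchia}. A principal submatrix inherits \eqref{eq:rank}, and $\tr(\widetilde\bK_{oo}+\bI)\leq\tilde\kappa n$. For part 2, take $\eta=\eps/n$ in Proposition \ref{prop:kernel}. Replacing $\bK$ by $\widetilde\bK$ changes the log-likelihood by at most $\eta(n+\|\bz\|^2)/2$. Now apply Theorem \ref{thm:main} with accuracy $\eps/2$.
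\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
As $2\alpha>1$, we may assume that $\beta\geq1$. Fix $k\geq3$, on which constants may now depend. We decide whether a directed graph with $N$ edges has a $k$-cycle in time $N^{\beta/\alpha+o(1)}$. This contradicts the hypothesis, because $\beta/\alpha<2$ does not depend on $k$.

\emph{Step 1: Odd closed walks.} Following \citet{Alon1995}, color the vertices at random by $\mathbb Z_k$, and keep only the edges from a color $c$ to the color $c+1$. A given $k$-cycle survives with probability at least $k^{-k}$, and so constantly many repetitions suffice. If $k$ is even, subdivide all edges leaving one color class and increase $k$ by one. Drop the directions and the isolated vertices, and call the result $\GG$. Along a closed walk, the color changes of $\pm1$ sum to a multiple of $k$. Thus, $\GG$ has no closed walk of odd length less than $k$, and it has one of length $k$ exactly if a cycle survived.

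\emph{Step 2: Embedding.} Replace each vertex of $\GG$ by a binary tree of depth $\order(\log N)$ with one leaf per incident edge. Replace each edge of $\GG$ by a \emph{link} between its two leaves. This gives a graph of maximum degree three on $N_1=\order(N)$ nodes. Let $T$ be the smallest power of two with $T^{d-1}\geq N_1$, and divide the unit cube into $T^d$ cells. Put the nodes in independent, uniformly chosen cells. Replace each edge by a path that adjusts the coordinates one after another, with a new vertex in every intermediate cell. Each path has at most $dT$ edges.

A path visits a given cell with probability at most $d/T^{d-1}$. The edges split into five matchings, and the paths within a matching are independent. By Chernoff's bound, every cell contains $\order(\log N)$ vertices with probability $1-o(1)$, and we assume that this holds.

Mark one edge on the path of each link. The marked edges form a matching, with adjacency matrix $\bE$ and degree matrix $\bE^2$. The unmarked edges form a forest with Laplacian $\bL$, which has one tree for each vertex of $\GG$. Put $t=T^2$, and for $\theta\in(0,1/2]$ define
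\[
\bC_\pm=\bL+(\theta/t)(\bE^2\pm\bE)\succeq\zero .
\]
Represent each vertex by a cluster of $t$ observed locations in its cell. Let $\bK_\pm$ be the matrix whose entry for two locations is the entry of $\bC_\pm$ for their vertices. Its diagonal is at most $4$. The number of locations is $n_o=\order(NT^3)=\order(T^{d+2})=\order(N^{1/\alpha})$.

\emph{Step 3: The determinants.} We have $\det(\bI+\bK_\pm)=\det(\bI+t\bC_\pm)=\det(\bS\pm\theta\bE)$, where $\bS=\bI+t\bL+\theta\bE^2$. The matrix $\bG=\bS^{-1}$ has norm at most one and nonnegative entries, and it is block diagonal over the trees. Therefore,
\begin{equation}
\label{eq:walks}
\log\det(\bI+\bK_+)-\log\det(\bI+\bK_-)=2\sum_{l\text{ odd}}\frac{\theta^l}{l}\tr(\bG\bE)^l ,
\end{equation}
and $\tr(\bG\bE)^l$ is a sum over the closed walks of length $l$ in $\GG$ of products of $l$ within-tree entries of $\bG$.

These entries are at least some $g=\exp(-\order(\log^2N))$ that does not depend on $\theta$. To see this, let $\bx$ be column $a$ of $\bG$. Then $x_a\geq1/(2+3t)$, and $(2\bI+t\bL)\bx\geq\zero$ entrywise. Consider a path $v_0,\ldots,v_l$ in the forest, with $l\leq dT$ and interior vertices of degree two. Define $\mu>0$ by $\cosh\mu=1+1/t$, so that $\mu\leq\sqrt2/T$. The discrete maximum principle gives
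\[
x_{v_i}\geq x_{v_0}\,\frac{\sinh(\mu(l-i))}{\sinh(\mu l)},\qquad 0\leq i\leq l .
\]
Together with $(2+3t)x_{v_l}\geq t\,x_{v_{l-1}}$, this yields $x_{v_l}\geq x_{v_0}/(CT)$. Any two vertices of a tree are joined by $\order(\log N)$ such paths, which proves the bound.

If a cycle survived, \eqref{eq:walks} is at least $2(\theta g)^k/k$. Otherwise, it is at most $n_o\theta^{k+2}$. Let $\theta\leq1/4$ be the largest power of $1/4$ with $\theta^2\leq g^k/(kn_o)$. The two cases are then distinguished by computing both log-determinants to an accuracy $\eps$ with $\log(1/\eps)=\order(\log^2N)$.

\emph{Step 4: Realization as latent Vecchia models.} The matrix $\bC_\pm$ is a sum of rank-one terms $\bm\phi_e\bm\phi_e'$, one for each edge $e$ of the embedded graph, with $\bm\phi_e$ supported on the endpoints of $e$. Add an unobserved knot for each edge, in the cell of one endpoint. Place the $\order(\log N)$ knots and cluster centers of a cell on a regular subgrid. Arrange each cluster evenly on a segment shorter than a quarter of the subgrid spacing. Then $J=\order(\log N)$, and the total number of locations is $n=\order(n_o)$.

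Use a layered random ordering with three layers: the knots, one leader from each cluster, and all other locations. The knots are independent standard normal variables $\xi_e$. The leader of vertex $a$ equals $\sum_e\phi_e(a)\xi_e$ plus an innovation of variance $\eta$. These knots are within distance $\order(1/T)$ of the leader, and so they are among its $m=\order(\log N)$ nearest predecessors. Every other variable equals its nearest predecessor, which lies in its cluster, plus an innovation of variance $\eta$. This nondegenerate normal distribution factorizes over the $m$-NN graph, and so it is its own latent Vecchia approximation. By Proposition \ref{prop:depth}, $\Delta=\order(\log^2N)$ with probability $1-o(1)$.

The covariance matrix at the observed locations is $\bK_\pm$ plus a positive semidefinite matrix with diagonal at most $t\eta$. This changes the log-determinant by at most $n_ot\eta$. Choosing $\eta$ to be a power of two of order $\eps/(n_ot)$ and small enough makes the change negligible and gives $\tilde\kappa\leq6$. All input numbers can be taken to have $\order(\log^2N)$ bits, and the models can be written down in time $n^{1+o(1)}$. A constant number of calls to the assumed algorithm now decides the problem in time $n^{\beta+o(1)}\leq N^{\beta/\alpha+o(1)}$.
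\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coord}]
Let $\bE$ be the adjacency matrix of the graph, $\theta=k^{-5}$, and $\bF=\bI+\theta\bE$. Order the grid $\{1,\ldots,2k\}\times\{1,\ldots,k\}$ lexicographically. With independent standard normal $\xi_j$, define
\[
y_{1,j}=\xi_j,\qquad y_{2i+1,j}=y_{2i-1,j},\qquad y_{2i,j}=y_{2i,j-1}+F_{ij}\,y_{2i-1,j},
\]
where $y_{2i,0}=0$. Then $y_{2i,k}=(\bF\bxi)_i$. All parents lie within two grid spacings, and at most six predecessors do, so this is $6$-NN conditioning.

Rescale all variables other than the $y_{2i,k}$ by a factor $\eta$, adjusting the coefficients accordingly. Then give each deterministic equation an innovation of variance $\eta^4$. The result is a nondegenerate model that is its own latent Vecchia approximation. Its covariance matrix differs by $\order(\eta k^C)$ in norm from $\bF^2$ padded with zeros. Taking $\eta$ to be a large enough negative power of $k$ gives $\tilde\kappa\leq2$ and $|\log\det\Sig-\log\det(\bI+\bF^2)|\leq k^{-16}$. We have $\log(1+(1+x)^2)=\log2+x-x^3/6+\order(x^4)$, $\tr\bE=0$, and $\tr\bE^4\leq k^4$. Hence,
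\[
\log\det(\bI+\bF^2)=k\log2-k^{-15}\,\tr(\bE^3)/6+\order(k^{-16}).
\]
The number of triangles is the integer $\tr(\bE^3)/6$, which is recovered by rounding.
\end{proof}

\end{document}
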